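\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lam}{\lambda_e}
\newcommand{\mue}{\mu_e}
\newcommand{\mud}{\mu_d}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\title{On Checkpointing with Error Detection Latency:\\
A Short Proof for Exponential Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Aupy et al.\ on checkpointing with
silent errors. When error inter-arrival times are Exponential and all
checkpoints are kept, this result gives the exact expected execution time and
the best division of a job into chunks, and it shows that detection latency has
no effect on that division. Our proof rests on one identity: an attempt at a
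chunk costs, on average, a fixed constant times its probability of failure. One
geometric series then replaces the recursions and lost-time computations of the
original proof. Latencies, assumed independent of the errors, may follow any law
with finite mean. We also show that Young's formula is within one checkpoint
duration of the optimal period (before rounding). A separate argument recovers
Young's formula to first order for unbounded jobs, when the error law is a
rescaling of any fixed density.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A long computation on a large platform must expect errors, and it usually
protects itself by saving its state at regular intervals. Frequent checkpoints
slow it down, while rare ones expose it to large losses. For a checkpoint of
duration $C$ and a mean time between errors $\mue$, the classical compromise is
Young's period $\sqrt{2C\mue}+C$~\cite{young}.

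A silent error adds a difficulty: it is noticed only after some latency, and
everything computed or saved in the meantime is useless. Lu, Zheng and
Chien~\cite{lu} modeled this situation and proposed a period that grows with the
mean latency $\mud$. Aupy, Benoit, H\'erault, Robert, Vivien and
Zaidouni~\cite{aupy} corrected this conclusion. For Exponential errors and
latencies, with unlimited checkpoint storage, they obtained the exact expected
time of a chunk, the optimal division of a job, and Young's formula as its
first-order approximation. The optimal division does not involve $\mud$. These
three statements, Propositions~1--3 of~\cite{aupy}, form the theorem that we
prove again here.

The original proof sets up one recursion for the chunk and another for the
recovery. Each needs the mean time lost given that an error occurs, which comes
from an integration by parts. The product form of the answer appears only at the
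end, when these terms cancel. Our contribution is a proof in which they never
arise. We treat a recovery and the re-execution that follows it as one attempt,
and we do not separate useful time from lost time. Every attempt then has the
same ratio of mean cost to failure probability, so it is enough to count errors.
The tools are classical, and we credit them in Section~\ref{sec.related}. The
conclusions are slightly stronger than in~\cite{aupy}: the latency need not be
Exponential, and Young's formula comes with an error bound.

Section~\ref{sec.model} states the model, and Section~\ref{sec.exp} contains the
whole proof. Section~\ref{sec.arb}, which that proof does not use, deals with
the approximate extension to other error laws given in~\cite{aupy}. We compare
with earlier derivations in Section~\ref{sec.related} and conclude in
Section~\ref{sec.conclusion}.

\section{Revisiting the model with unlimited storage}
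\label{sec.model}

We use the model of~\cite[Section~2.1]{aupy}. A \emph{strategy} divides a job of
size $W>0$ into chunks of positive sizes $w_1,\dots,w_n$, each followed by a
checkpoint of duration $C>0$. Errors may strike during work, checkpoints and
recoveries, but not during downtime. The time $X_e$ until the next error has
mean $\mue=1/\lam$.

An error is detected after a latency $X_d\geq0$. Latencies are independent of
each other and of the errors, and they have a common law with finite mean
$\mud$. Further errors that hit an already corrupted state change nothing and
are not counted. Detection is followed by a downtime $D\geq0$, and then by a
recovery of duration $R\geq0$ from the last checkpoint completed before the
error (or from the initial state). This checkpoint is always available and can
be identified. An error during a recovery is handled like any other. Throughout,
we write
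\[
M=\mue+\mud+D .
\]

\subsection{Exponential errors}
\label{sec.exp}

Here $X_e$ is Exponential. Let $T(w)$ be the time from the start of a chunk of
size $w$, in a valid state, until a valid checkpoint of that chunk is complete.

\begin{proposition}
\label{prop.time}
With Exponential errors, every chunk size $w$ satisfies
\[
\E(T(w))=(\mue+\mud+D)\,e^{\lam R}\bigl(e^{\lam(w+C)}-1\bigr).
\]
\end{proposition}

\begin{proof}
The execution is a sequence of \emph{attempts} that stops at the first one free
of errors. The first attempt (work, checkpoint) succeeds with probability
$p=e^{-\lam(w+C)}$. Each later attempt (recovery, work, checkpoint) succeeds
with probability $q=e^{-\lam(R+w+C)}$. By memorylessness, each attempt faces a
fresh copy of $(X_e,X_d)$.

An attempt of planned length $\ell$ takes time $\min(X_e,\ell)$, plus $X_d+D$ if
it fails. Its mean cost is therefore
\begin{equation}
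\label{eq.key}
\int_0^{\ell}e^{-\lam x}\,dx+(1-e^{-\lam\ell})(\mud+D)=M\,(1-e^{-\lam\ell}),
\end{equation}
which is $M$ times its failure probability, whatever the value of $\ell$. So
attempt $j$ contributes to $\E(T(w))$ exactly $M$ times the probability that it
takes place and fails. Costs are nonnegative, hence we may sum over $j$:
\[
\E(T(w))=M\sum_{j\geq1}(1-p)(1-q)^{j-1}=M\,\frac{1-p}{q}
=M\,e^{\lam R}\bigl(e^{\lam(w+C)}-1\bigr).\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop.opt}
With Exponential errors, the equation
\begin{equation}
\label{eq.opt}
\lam w^*=1-e^{-\lam(w^*+C)}
\end{equation}
has a unique positive solution $w^*$. Let $n^*=W/w^*$. The expected time of the
job is minimized by $n$ equal chunks, where $n$ is the better of
$\max(1,\lfloor n^*\rfloor)$ and $\lceil n^*\rceil$. This choice is independent
of $\mud$, $D$ and $R$. Moreover,
\[
\frac{\lam W}{n^*}-1=\mathbb{L}\bigl(-e^{-\lam C-1}\bigr),
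\]
where $\mathbb{L}$ is the principal Lambert function, that is, the inverse of
$y\mapsto ye^y$ on $[-1,\infty)$.\footnote{In~\cite{aupy}, the argument and the
value of $\mathbb{L}$ are interchanged by a misprint. The underlying equation
$ye^y=-e^{-\lam C-1}$ is the same as here.}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop.time} and convexity, a strategy with $n$ chunks has
expected time
\[
Me^{\lam R}\sum_{i=1}^n\bigl(e^{\lam(w_i+C)}-1\bigr)\;\geq\;
Me^{\lam R}\,W\,g(W/n),
\qquad\text{where } g(w)=\frac{e^{\lam(w+C)}-1}{w},
\]
with equality exactly for equal chunks. The function $g$ does not involve
$\mud$, $D$ or $R$. Its derivative has the sign of $\lam w-1+e^{-\lam(w+C)}$,
which is strictly increasing for $w\geq0$, negative at $0$ and positive at
$\mue$. Thus $w^*$ exists and is unique, and $g(W/n)$ decreases for $n\leq n^*$
and increases for $n\geq n^*$. This leaves the two stated candidates for $n$.
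Finally, with $y=\lam w^*-1>-1$, Equation~\eqref{eq.opt} reads
$ye^y=-e^{-\lam C-1}$.
\end{proof}

As in~\cite{aupy}, the optimal period is defined before rounding:
$\Topt=W/n^*+C=w^*+C$. Since $|n-n^*|<1$, the period $W/n+C$ actually used tends
to $\Topt$ as $W$ grows.

\begin{proposition}
\label{prop.young}
With Exponential errors, and for all values of the parameters,
\[
\sqrt{2C\mue}\;\leq\;\Topt\;\leq\;\sqrt{2C\mue}+C .
\]
In particular, Young's formula $\Topt\approx\sqrt{2C\mue}+C$ has relative error
at most $\sqrt{C/(2\mue)}$, whatever $\mud$.
\end{proposition}

\begin{proof}
Let $z=\lam w^*$ and $u=\lam\Topt$. Equation~\eqref{eq.opt} says that
$z=1-e^{-u}$, so we can express $\lam C=u-z$ through either variable:
\[
\frac{z^2}{2}\;\leq\;-\ln(1-z)-z\;=\;\lam C\;=\;u-1+e^{-u}\;\leq\;\frac{u^2}{2}.
\]
Hence $w^*\leq\sqrt{2C\mue}\leq\Topt=w^*+C$.
\end{proof}

This completes the proof of the theorem. The series in
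Proposition~\ref{prop.time} counts failed attempts, so that proposition can be
read as
\[
\text{expected time}=M\times\text{expected number of errors}.
\]
Latency and downtime affect only the first factor, and the strategy affects only
the second. This is why the best strategy ignores the latency. As an
illustration, the first scenario of~\cite[Section~4.1]{aupy} has $\mue=8.76$
hours and $C=600$ seconds. Proposition~\ref{prop.young} places $\Topt$ between
$6151$ and $6752$ seconds, and Equation~\eqref{eq.opt} gives about $6358$
seconds.

\subsection{Other error distributions}
\label{sec.arb}

Proposition~4 of~\cite{aupy} extends Young's formula to other laws by an
approximate computation, which assumes that an error destroys half a period on
average. This assumption can fail, and we give a condition under which the
conclusion is rigorous.

Let $X_e>0$ have any law with finite mean, and let it be drawn afresh after each
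downtime. Consider an unbounded job checkpointed with period $\tau>C$. A
\emph{cycle} runs from the start of a recovery to the end of the next downtime.
Cycles are independent and identically distributed, with mean length $M$. Each
one saves $(\tau-C)\lfloor Z/\tau\rfloor$ units of work, where
$Z=\max(X_e-R,0)$. By the strong law of large numbers, the long-run fraction of
useful time is
\begin{equation}
\label{eq.waste}
1-\textsc{Waste}(\tau)=\frac{(\tau-C)\,\E\lfloor Z/\tau\rfloor}{M}.
\end{equation}
Thus the periods that minimize the waste are independent of $\mud$ and $D$ for
every such law.

Young's formula, however, needs a hypothesis. Suppose that $X_e$ is constant,
with $\mue>R+C$. A cycle then saves at most $\mue-R-C$, with equality only for
$\tau=\mue-R$. The optimal period is $\mue-R$, however small $C$ is. Assuming a
fixed density removes this obstacle.

\begin{proposition}
\label{prop.arb}
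In the setting of Equation~\eqref{eq.waste}, let $X_e=\mue\xi$, where $\xi>0$
has mean $1$ and a fixed density $f$. As $C/\mue\to0$ and $R/\mue\to0$, any
period $\tau^*$ minimizing the waste satisfies
$\tau^*\sim\sqrt{2C\mue}\sim\sqrt{2C\mue}+C$, with no restriction on $\mud$ or
$D$.
\end{proposition}

\begin{proof}
Choose the time unit so that $\mue=1$, and let $R+C<1$. By dominated
convergence, the numerator in~\eqref{eq.waste} is continuous in $\tau$ and tends
to $0$ at $C$ and at infinity. It is not identically zero, so $\tau^*$ exists.
Subtracting this numerator from $\E(Z)$ shows that $\tau^*$ minimizes
\[
L(\tau)=\frac{C}{\tau}\,\E(Z)+\Bigl(1-\frac{C}{\tau}\Bigr)G(\tau),
\qquad\text{where } G(\tau)=\E(Z\bmod\tau).
\]
With $\{\cdot\}$ denoting the fractional part,
\[
\frac{G(\tau)}{\tau}-\frac{\PP(\xi>R)}{2}
=\int_R^\infty f(x)\Bigl(\Bigl\{\frac{x-R}{\tau}\Bigr\}-\frac12\Bigr)dx .
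\]
In absolute value, the factor multiplying $f$ is at most $1/2$, and its integral
over any bounded interval is at most $\tau$. Approximating $f$ in $L^1$ by step
functions, we see that the right-hand side tends to $0$ with $\tau$, uniformly
in $R$. Since $\E(Z)\to1$ and $\PP(\xi>R)\to1$, we obtain
\begin{equation}
\label{eq.loss}
L(\tau)\sim\frac{C}{\tau}+\frac{\tau}{2}
\qquad\text{when } R,\ \tau \text{ and } C/\tau \text{ tend to } 0 .
\end{equation}
In particular $L(\tau^*)\leq L(\sqrt{2C})\sim\sqrt{2C}$, which forces
$C/\tau^*\to0$ and $G(\tau^*)\to0$.

It follows that $\tau^*\to0$. Otherwise $\tau^*\to t\in(0,\infty]$ along a
subsequence. Then $Z\bmod\tau^*$ tends almost surely to $\xi\bmod t$ (to $\xi$
if $t=\infty$), which is almost surely positive, and Fatou's lemma contradicts
$G(\tau^*)\to0$. So~\eqref{eq.loss} applies to $\tau^*$. With
$r=\tau^*/\sqrt{2C}$, the inequality $L(\tau^*)\leq L(\sqrt{2C})$ becomes
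$r+1/r\leq2+o(1)$, and hence $r\to1$.
\end{proof}

\section{Related work}
\label{sec.related}

We first compare with other derivations of the checkpointing formulas, and then
credit the probabilistic tools. A broader survey can be found
in~\cite{overview}.

\subsection{Checkpointing}

The theorem of Section~\ref{sec.exp} is due to Aupy et al.~\cite{aupy}, who also
remark that latency acts as extra downtime. Their recursive proof follows the
fail-stop analysis of Bougeret et al.~\cite{bougeret}. The convexity step and
the Lambert form in Proposition~\ref{prop.opt} come from these papers. Our
simplification lies mainly in Proposition~\ref{prop.time}, which accounts for
most of the original proof.

The closest ideas are those of Daly~\cite{daly}, who treats the case $\mud=D=0$.
He takes the expected number of failures to be the total time divided by $\mue$,
and he uses the probability of surviving a recovery and a chunk together. Both
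enter a balance equation that still requires the conditional mean time lost.
Equation~\eqref{eq.key} proves the proportionality between time and errors,
latency included, and makes the balance equation unnecessary.

Graziani, Lusch and Messer~\cite{graziani} recently gave a derivation without
recursions, in a model without latency. They count failed chunks and failed
recoveries separately, multiply each count by the mean of a truncated
Exponential law, and add the checkpoint costs. We need one count and neither of
the two means. Equation~\eqref{eq.opt} appears in their paper and goes back
to~\cite{daly}. In~\cite{aupy,daly,graziani} it is solved approximately by
series expansion. The bounds of Proposition~\ref{prop.young} are an elementary
substitute for that step, and we claim no priority for them. Saxena et
al.~\cite{saxena} give a brief derivation of Young's formula, but it assumes the
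half-period loss and does not yield the exact time or the exact optimum.

\subsection{Restart and renewal arguments}

Summing costs over the attempts that take place is the usual proof of Wald's
identity~\cite{wald}. For identical attempts, it is standard in the study of
restarted processes to divide the mean cost of an attempt by its success
probability; see for instance~\cite{starkov}. Poisson restarts followed by a
random delay are studied by Evans and Majumdar~\cite{evans}.
Equation~\eqref{eq.waste} is a standard renewal-reward identity. Plank and
Thomason~\cite{plank} likewise compute the long-run availability of a
checkpointed system from the useful time between failures. The step-function
argument in Proposition~\ref{prop.arb} is that of the Riemann--Lebesgue lemma.

\section{Conclusion}
\label{sec.conclusion}

With Exponential errors and unlimited checkpoint storage, the expected execution
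time equals $\mue+\mud+D$ times the expected number of errors, and that number
is a geometric sum. This gives the exact formula of~\cite{aupy} directly in
factored form, for any independent latency with finite mean. Convexity and one
derivative then give the optimal strategy, and two elementary inequalities give
Young's formula with an error bound.

The argument needs the last valid checkpoint to remain available. When only a
few checkpoints are kept, a long latency can force a restart from scratch, so
the latency also affects the number of errors. We have not treated that case, or
the model with explicit verifications in~\cite{aupy}. It would be interesting to
know whether counting attempts leads to simple exact formulas for them.

\end{document}
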